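\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\e}{\epsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the $\sqrt{\epsilon}$-Rate Stability of KL Divergence under Gaussian Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stability theorem of Pan \textit{et al.} for Kullback--Leibler (KL) divergence. The theorem concerns Gaussian distributions $\N_1,\N_2$ on $\mathbb{R}^d$ with $\KL(\N_1\Vert\N_2)\le\e<1/12$, and a distribution $P$ with finite second moment and finite $\KL(P\Vert\N_1)$. It bounds $|\KL(P\Vert\N_1)-\KL(P\Vert\N_2)|$ by an explicit quantity $B(\e)$ of order $\sqrt{\e}$. The original proof uses an infinite averaging procedure, an extremal problem for the log-determinant, and perturbation bounds for inverse covariance matrices. We need none of these. One identity for the log-density ratio, one scalar inequality, and the Cauchy--Schwarz inequality give a pointwise estimate whose expectation is at most $B(\e)$. The hypotheses are unchanged, and the resulting bound is smaller and affine invariant. The same identity also covers arbitrary $\e>0$ and gives a dimension-free bound.
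\end{abstract}

\section{Introduction}

\IEEEPARstart{K}{ullback--Leibler} (KL) divergence is the standard information-theoretic measure of how far a distribution lies from a reference distribution. Since it is not a metric, a small change of the reference can in general change its value by an arbitrary amount.

Gaussian references behave better. Zhang \textit{et al.} proved a relaxed triangle inequality for three Gaussian distributions~\cite{zhang}, and Xiao \textit{et al.} found its sharp form~\cite{xiao}. Motivated by out-of-distribution detection with flow-based models, Pan \textit{et al.} then allowed one of the three distributions to be arbitrary~\cite{pan}. Their main theorem states that if $\KL(\N_1\Vert\N_2)\le\e<1/12$, then replacing $\N_1$ by $\N_2$ changes $\KL(P\Vert\N_1)$ by at most an explicit $B(\e)$. Their proof prepares five lemmas and then estimates seven terms one at a time.

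\textbf{Research Question.} The length of that argument leads us to ask: \textit{Can the bound $B(\e)$, with the same constants and the same range of $\e$, be read off from a single identity?}

We show that it can. The idea is to expand $\log(n_1/n_2)$, where $n_j$ is the density of $\N_j$, in standardized coordinates, with its quadratic part centered under $\N_1$. Centering cancels the log-determinant to first order. The remainder is one of the two nonnegative summands of $\KL(\N_1\Vert\N_2)$, so the hypothesis already bounds it.

This paper makes three contributions.
\begin{enumerate}
\item We prove \cite[Theorem~1]{pan} at full strength, without invoking any lemma of \cite{pan} or any other stability result.
\item The proof gives a pointwise, affine-invariant estimate. In particular, the condition number that multiplies the constants of \cite{pan} can be replaced by $1$.
\item As by-products, we remove the restriction $\e<1/12$ and obtain a bound that depends only on $\e$ and $\KL(P\Vert\N_1)$.
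\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} fixes notation and records the bound to be proved. Section~\ref{sec:theory} contains the whole proof. Section~\ref{sec:discussion} compares it with the original, and Section~\ref{sec:conclusion} concludes. The Appendix concerns only the two by-products.

\section{Related Work}\label{sec:related}

\textbf{Stability Results for KL Divergence.} The closest work is \cite{pan}, which contains the only earlier proof of the theorem that we know. We share its reduction to $\E_P[\log(n_1/n_2)]$ and its use of the eigenvalues of $\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$. The last two estimates in \eqref{eq:three} below also occur there, and we derive them afresh. The inequalities of \cite{zhang,xiao} bound the divergence from above for Gaussian triples, and are not used here.

\textbf{Centered Log-Density Ratios.} Centering a Gaussian log-density ratio is a known device. Devroye \textit{et al.} use it for equal means to estimate total variation distance~\cite[proof of Lemma~3.1]{devroye}. Ashtiani and Liaw split a Gaussian privacy loss into the KL divergence and fluctuation terms~\cite{ashtiani}. After integration, the centered expansion becomes the three-point identity for exponential families, which underlies the Pythagorean relations studied by Csisz\'ar~\cite{csiszar}. Dymetman states this identity for an arbitrary first argument~\cite[Corollary~3]{dymetman}. We claim no novelty for the identity. Our contribution is the observation that, in the form \eqref{eq:identity}, it yields the constants of \cite{pan} directly.

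\textbf{Bounds for the Logarithm.} Inequality \eqref{eq:scalar} is classical. With $u=1/(1+t)$ it reads $3(u-1)^2\le(2u+4)(u\log u-u+1)$. This is the inequality behind a textbook proof of Pinsker's inequality~\cite[Lemma~2.5]{tsybakov}, and it is commonly attributed to Kemperman~\cite{kemperman}. Tops{\o}e treats such rational bounds systematically~\cite{topsoe}. We include a proof.

\section{Background and Research Problem}\label{sec:problem}

For $j=1,2$, let $\N_j=\N(\mu_j,\Sigma_j)$ be a Gaussian distribution on $\mathbb{R}^d$ with positive definite covariance and density $n_j$. The log-density ratio and the Mahalanobis distances are
\[
L(x)=\log\frac{n_1(x)}{n_2(x)},\qquad r_j(x)=\|\Sigma_j^{-1/2}(x-\mu_j)\|.
\]
For a distribution $P$ on $\mathbb{R}^d$, we abbreviate
\[
m_k=\E_P[\|X\|^k],\qquad a_j=\|\Sigma_j^{-1}\|_{\op},\qquad \sigma=\|\Sigma_2^{1/2}\|_{\op},\qquad \kappa=a_2\sigma^2 .
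\]
Thus $\kappa\ge1$ is the condition number of $\Sigma_2$, and $a_2\sigma=\sqrt{\kappa a_2}$. With like terms collected, the bound of \cite[Theorem~1]{pan} is
\begin{equation}\label{eq:B}
B(\e)=-\frac d2\log\Bigl(1-\sqrt{\frac{6\e}{d}}\Bigr)+C_1\sqrt{\e}+C_2\,\e,
\end{equation}
where
\begin{equation}\label{eq:C}
\begin{aligned}
C_1&=\sqrt{2\kappa a_2}\,\bigl(m_1+\|\mu_2\|\bigr)+\frac{\sqrt6}{2}\,\kappa a_1\bigl(m_2+2\|\mu_2\|m_1+\|\mu_1\|^2\bigr),\\
C_2&=\kappa\bigl(1+2\sqrt3\,a_1\sigma m_1\bigr).
\end{aligned}
\end{equation}

\textbf{Research Question.} The change in KL divergence is the expectation of $L$ under $P$. We may therefore leave $P$ aside at first and ask: \textit{Is there a direct pointwise bound on $|L|$ whose expectation is at most $B(\e)$?}

\section{Theoretical Result}\label{sec:theory}

\textbf{Overview.} Lemma~\ref{lem:scalar} is a one-variable inequality. Lemma~\ref{lem:pointwise} combines it with the centered expansion to bound $|L|$ pointwise. Taking expectations gives Theorem~\ref{thm:main}.

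\subsection{Preliminary Lemma}

Put $g(t)=t-\log(1+t)$ for $t>-1$.

\begin{lemma}\label{lem:scalar}
For every $t>-1$,
\begin{equation}\label{eq:scalar}
g(t)\ge\frac{3t^2}{6+4t}\ge0 .
\end{equation}
In particular, $g(t)<1/6$ implies $t^2\le3g(t)$.
\end{lemma}

\begin{proof}
The function $g(t)-3t^2/(6+4t)$ vanishes at $0$, and its derivative
\[
\frac{t}{1+t}-\frac{3t(3+t)}{(3+2t)^2}=\frac{t^3}{(1+t)(3+2t)^2}
\]
has the sign of $t$. This proves \eqref{eq:scalar}. If $t\ge3/4$, then $6+4t\le12t$, so $g(t)\ge t/4>1/6$. Hence $g(t)<1/6$ forces $6+4t<9$, and \eqref{eq:scalar} gives $t^2\le3g(t)$.
\end{proof}

\subsection{Small KL Divergence Controls the Log-Density Ratio}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:pointwise}
If $\KL(\N_1\Vert\N_2)\le\e<1/12$, then $r_2(\mu_1)\le\sqrt{2\e}$, and for every $x\in\mathbb{R}^d$,
\begin{equation}\label{eq:pointwise}
|L(x)|\le\e+\sqrt{2\e}\;r_2(x)+\frac{\sqrt{6\e}}{2}\bigl(r_1(x)^2+\sqrt d\,\bigr).
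\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1. Centering.}
Write $\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}=U\Lambda U^\top$, with $U$ orthogonal and $\Lambda=\diag(1+t_1,\dots,1+t_d)$. With $S=\Sigma_2^{1/2}U$ we have $\Sigma_2=SS^\top$ and $\Sigma_1=S\Lambda S^\top$. Set
\[
y=S^{-1}(x-\mu_2),\qquad v=S^{-1}(\mu_1-\mu_2),\qquad z=\Lambda^{-1/2}(y-v),\qquad G=\sum_i g(t_i).
\]
Then $\|y\|=r_2(x)$, $\|v\|=r_2(\mu_1)$ and $\|z\|=r_1(x)$. The formula for the Gaussian density gives
\[
2L(x)=\|y\|^2-\|z\|^2-\sum_i\log(1+t_i).
\]
Substitute $\|y\|^2=\sum_i(1+t_i)z_i^2+2v^\top y-\|v\|^2$, which comes from expanding $\|y-v\|^2$, and $\log(1+t_i)=t_i-g(t_i)$. The result is
\begin{equation}\label{eq:identity}
2L(x)=\bigl(G-\|v\|^2\bigr)+2v^\top y+\sum_i t_i\,(z_i^2-1).
\end{equation}

\textbf{Step 2. Bounding the three terms.}
Under $\N_1$, the vector $z$ is standard Gaussian and $y$ has mean $v$. Averaging \eqref{eq:identity} over $\N_1$ therefore gives
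\[
G+\|v\|^2=2\,\KL(\N_1\Vert\N_2)\le2\e<1/6 .
\]
All the $g(t_i)$ are nonnegative, so each is below $1/6$, and Lemma~\ref{lem:scalar} gives $\sum_i t_i^2\le3G$. Writing $t=(t_1,\dots,t_d)$, we obtain
\begin{equation}\label{eq:three}
\bigl|G-\|v\|^2\bigr|\le2\e,\qquad\|v\|\le\sqrt{2\e},\qquad\|t\|\le\sqrt{6\e}.
\end{equation}
By the Cauchy--Schwarz inequality and $|t_i|\le\|t\|$,
\[
|v^\top y|\le\|v\|\,\|y\|,\qquad
\Bigl|\sum_i t_iz_i^2-\sum_i t_i\Bigr|\le\|t\|\bigl(\|z\|^2+\sqrt d\,\bigr).
\]
Inserting these bounds and \eqref{eq:three} into \eqref{eq:identity} proves \eqref{eq:pointwise}.
\end{proof}

\subsection{The $\sqrt{\e}$-Rate Stability Theorem}

The inequality between the outer terms of \eqref{eq:main} is Theorem~1 of Pan \textit{et al.}~\cite{pan}. The middle term is what our proof produces.

\begin{theorem}\label{thm:main}
Suppose that $\KL(\N_1\Vert\N_2)\le\e$ with $0<\e<1/12$. Then every distribution $P$ on $\mathbb{R}^d$ with $m_2<\infty$ and $\KL(P\Vert\N_1)<\infty$ satisfies
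\begin{equation}\label{eq:main}
|\KL(P\Vert\N_1)-\KL(P\Vert\N_2)|\le A(\e)\le B(\e),
\end{equation}
where $B(\e)$ is given by \eqref{eq:B} and
\[
A(\e)=\e+\sqrt{2\e}\;\E_P[r_2]+\frac{\sqrt{6\e}}{2}\bigl(\E_P[r_1^2]+\sqrt d\,\bigr).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1. Taking expectations.}
Since $\KL(P\Vert\N_1)<\infty$, the distribution $P$ has a density $p$, and $\log(p/n_1)$ is $P$-integrable. So is the quadratic polynomial $L$, because $m_2<\infty$. Integrating $\log(p/n_2)=\log(p/n_1)+L$ gives
\begin{equation}\label{eq:difference}
\KL(P\Vert\N_2)-\KL(P\Vert\N_1)=\E_P[L].
\end{equation}
By Lemma~\ref{lem:pointwise}, $\E_P[|L|]\le A(\e)$.

\textbf{Step 2. Passing to Euclidean norms.}
We have $r_j(x)\le\sqrt{a_j}\,(\|x\|+\|\mu_j\|)$. Lemma~\ref{lem:pointwise} also gives $\|\mu_1\|\le\|\mu_2\|+\sigma r_2(\mu_1)\le\|\mu_2\|+\sigma\sqrt{2\e}$, which we apply to the cross term of $(\|x\|+\|\mu_1\|)^2$. Hence
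\begin{align*}
\E_P[r_2]&\le\sqrt{a_2}\,\bigl(m_1+\|\mu_2\|\bigr),\\
\E_P[r_1^2]&\le a_1\bigl(m_2+2\|\mu_2\|m_1+\|\mu_1\|^2\bigr)+2\sqrt{2\e}\,a_1\sigma m_1,
\end{align*}
and so
\begin{equation}\label{eq:euclid}
\begin{aligned}
A(\e)\le{}&\frac d2\sqrt{\frac{6\e}{d}}
+\Bigl[\sqrt{2a_2}\,\bigl(m_1+\|\mu_2\|\bigr)+\frac{\sqrt6}{2}\,a_1\bigl(m_2+2\|\mu_2\|m_1+\|\mu_1\|^2\bigr)\Bigr]\sqrt{\e}\\
&+\bigl(1+2\sqrt3\,a_1\sigma m_1\bigr)\,\e .
\end{aligned}
\end{equation}
The last two coefficients are $C_1$ and $C_2$ from \eqref{eq:C}, with $\kappa$ replaced by $1$. Since $\kappa\ge1$, and $u\le-\log(1-u)$ for $u=\sqrt{6\e/d}<1$, we conclude that $A(\e)\le B(\e)$.
\end{proof}

\begin{remark}
For fixed $d$ and bounded $C_2$, the expansion $-\log(1-u)=u+O(u^2)$ gives $B(\e)=\frac12\sqrt{6d\e}+C_1\sqrt{\e}+O(\e)$. This is the asymptotic form in \cite[Corollary~1]{pan}, whose constant $K$ equals $C_1$.
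\end{remark}

\textbf{Tightness.} For completeness, we recall the mean-shift example of \cite{pan}. Let $e_1$ be a unit vector, and take $\N_1=\N(0,I)$, $\N_2=\N(-\sqrt{2\e}\,e_1,I)$ and $P=\N(e_1,I)$. Then $\KL(\N_1\Vert\N_2)=\e$, while $\KL(P\Vert\N_2)-\KL(P\Vert\N_1)=\sqrt{2\e}+\e$. The rate $\sqrt{\e}$ is therefore optimal in the worst case.

\subsection{Corollaries}

Two further bounds follow from \eqref{eq:scalar} and \eqref{eq:identity}. They play no part in the proof of Theorem~\ref{thm:main}. In both, $P$ is as in that theorem, and $\KL(\N_1\Vert\N_2)\le\e$ for an arbitrary $\e>0$. We write
\[
\rho(u)=2\sqrt u+\tfrac83u,\qquad u\ge0.
\]

\subsubsection{Perturbations of Any Size}
The threshold $1/12$ served only to bound $\|t\|$ by $\sqrt{6\e}$.

\begin{corollary}\label{cor:any}
Inequality \eqref{eq:pointwise} and the first inequality in \eqref{eq:main} hold for every $\e>0$ once $\sqrt{6\e}$ is replaced by $\rho(\e)$.
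\end{corollary}

\begin{proof}
See Appendix~\ref{app:any}.
\end{proof}

\subsubsection{A Dimension-Free Bound}
Integrating \eqref{eq:identity} before taking absolute values eliminates $d$, the moments of $P$, and the Gaussian parameters.

\begin{corollary}\label{cor:free}
With $H=\KL(P\Vert\N_1)$,
\[
|\KL(P\Vert\N_1)-\KL(P\Vert\N_2)|\le\e+2\sqrt{(1+\rho(\e))\,\e H}+\tfrac12\rho(\e)\rho(H).
\]
For $\e\le1$, the right-hand side is at most an absolute constant times $(1+H)\sqrt{\e}$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

We have not optimized these constants. If only an upper bound on $\KL(P\Vert\N_2)$ is needed, one can instead apply the sharp inequality of \cite{xiao} to the Gaussian distribution with the mean and covariance of $P$.

\section{Discussion}\label{sec:discussion}

\textbf{Comparison of the Proofs.} Table~\ref{tab:compare} lists the parts of the original argument and what replaces them. There are two savings. Centering makes a separate estimate of the log-determinant unnecessary. Standardized coordinates avoid the matrix $\Sigma_1^{-1}-\Sigma_2^{-1}$, and with it the loss of the factor $\kappa$.

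\begin{table}[ht]
\centering
\caption{Parts of the original proof and their counterparts here.}
\label{tab:compare}
\begin{tabular}{ll}
\toprule
Proof in \cite{pan} & Present proof\\
\midrule
Lemmas 1 and 2 (scalar bounds, with numerical values of logarithms) & Lemma~\ref{lem:scalar} (one derivative)\\
Lemma 3 (convergence of pairwise averaging) & not needed\\
Lemma 4 (extrema of $\sum_i\log x_i$ over a ball) & not needed\\
Lemma 5, bounds on the mean shift and the eigenvalues & the mean of \eqref{eq:identity}, with Lemma~\ref{lem:scalar}\\
Lemma 5, bounds on $\Sigma_1-\Sigma_2$ and $\Sigma_1^{-1}-\Sigma_2^{-1}$ & not needed\\
Estimates of $T_1,T_{21},T_{22},T_3,T_4,T_5$ and the quadratic term & the three terms of \eqref{eq:identity}, then \eqref{eq:euclid}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{The Scalar Inequality Is Unavoidable.} The implication in Lemma~\ref{lem:scalar}, our only use of calculus, is itself a limiting case of the original theorem. Given a scalar $t$ with $0<g(t)<1/6$, take $d=1$, $\N_1=\N(0,1+t)$, $\N_2=\N(0,1)$, $P=\N(0,R^2)$ and $\e=g(t)/2$. As $R\to\infty$,
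\[
\frac{|\E_P[L]|}{R^2}\to\frac{|t|}{2(1+t)},\qquad\frac{B(\e)}{R^2}\to\frac{\sqrt{6\e}}{2(1+t)}.
\]
Any proof of the bound $B(\e)$ thus also proves $t^2\le3g(t)$.

\textbf{Numerical Illustration.} The one-dimensional \textit{mean-plus} experiment of \cite{pan} has $\N_1=\N(0,1)$, $\N_2=\N(0.4,1)$ and $\e=0.08$. Its bimodal distribution $P$ has $m_1\approx\E_P[r_2]\approx2.20$ and $m_2\approx5.00$. Formulas \eqref{eq:B} and \eqref{eq:C} give $B(\e)\approx4.66$, which is the value reported there, whereas $A(\e)\approx3.04$.

\section{Conclusion}\label{sec:conclusion}

We have derived the stability theorem of Pan \textit{et al.}, with its original hypotheses and constants, from one centered expansion of the Gaussian log-density ratio and one scalar inequality. The argument shows that the stability holds pointwise, before any distribution $P$ is chosen. It also shows that the condition-number factor and the threshold $1/12$ are not essential to the phenomenon.

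\appendices
\section{Proofs of the Corollaries}

We keep the notation from the proof of Lemma~\ref{lem:pointwise}. The identities \eqref{eq:identity} and \eqref{eq:difference}, and the relation $G+\|v\|^2=2\,\KL(\N_1\Vert\N_2)$, hold for any two nondegenerate Gaussian distributions.

\subsection{Proof of Corollary~\ref{cor:any}}\label{app:any}

\begin{proof}
We claim that, for $s\in(-1,\infty)^d$ and $u\ge0$,
\begin{equation}\label{eq:rho}
\sum_i g(s_i)\le2u\quad\Longrightarrow\quad\|s\|\le\rho(u).
\end{equation}
By \eqref{eq:scalar}, $3s_i^2\le(6+4\|s\|)\,g(s_i)$. Summing over $i$ gives $\|s\|^2\le4u+\frac83u\|s\|$. If $\|s\|\le2\sqrt u$, the claim is clear. Otherwise, division by $\|s\|$ gives $\|s\|\le2\sqrt u+\frac83u$.

Since $G\le2\e$, it follows that $\|t\|\le\rho(\e)$. Use this in place of the last estimate in \eqref{eq:three}. The rest of the proof of Lemma~\ref{lem:pointwise}, and Step~1 of the proof of Theorem~\ref{thm:main}, are unchanged.
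\end{proof}

\subsection{Proof of Corollary~\ref{cor:free}}\label{app:free}

\begin{proof}
Let $w=\E_P[z]$ and $s_i=\E_P[z_i^2]-1$. We have $s_i>-1$ because $P$ has a density. Since $y=v+\Lambda^{1/2}z$, integrating \eqref{eq:identity} gives
\begin{equation}\label{eq:threepoint}
\E_P[L]=\KL(\N_1\Vert\N_2)+v^\top\Lambda^{1/2}w+\tfrac12\,t^\top s .
\end{equation}

The map $x\mapsto z$ is affine and invertible, and it sends $\N_1$ to the standard Gaussian distribution, whose density we call $\varphi$. Hence the law of $z$ under $P$ has divergence $H$ from $\N(0,I)$. By \eqref{eq:difference} and the nonnegativity of KL divergence, every Gaussian density $q$ satisfies
\[
\E_P\Bigl[\log\frac{q(z)}{\varphi(z)}\Bigr]\le H .
\]
Taking for $q$ the density of $\N(w,I)$ gives $\|w\|^2\le2H$. Taking the density of $\N(0,\diag(1+s_1,\dots,1+s_d))$ gives $\sum_i g(s_i)\le2H$, so $\|s\|\le\rho(H)$ by \eqref{eq:rho}.

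We also have $\|v\|^2\le2\e$, $\|t\|\le\rho(\e)$ and $\|\Lambda\|_{\op}\le1+\rho(\e)$. The stated bound follows from \eqref{eq:difference}, \eqref{eq:threepoint} and the Cauchy--Schwarz inequality. For the last assertion, use $\rho(\e)\le\frac{14}{3}\sqrt{\e}$ when $\e\le1$, together with $2\sqrt H\le1+H$.
\end{proof}

\end{document}
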